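# Linear Regression with Mobile Byzantine Workers in Polynomial Time, Without Assumptions on the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in a synchronous master-workers system. Each of $n$ workers evaluates one random data point per iteration, and an omniscient adversary overwrites up to $f$ of the replies, choosing new victims every time. For every constant $f$, every $n>2f$ and every constant $\gamma>0$, we give a polynomial-time algorithm that fits all but an arbitrarily small fraction of the data to within $1+\gamma$ times the noise level. It needs no condition-number, moment or rank assumption. We also determine the number of iterations required, and we show that the exponent of the dimension in the running time must be nearly linear in $f$, unless NP has randomized quasi-polynomial algorithms. The per-iteration bound on faults is what makes the problem tractable. One corrupted reply out of every three can be handled in polynomial time, whereas independent corruption of 1% of the replies makes the same task NP-hard.

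## 1 Introduction

We work in the master-workers model of Gupta and Vaidya [14]. There are $m$ data points $(X_i,Y_i)$, where $X_i$ is a $d$-dimensional row vector, and

$$Y_i=X_iw^*+\xi_i,\qquad |\xi_i|\le \xi,\qquad i=1,\dots,m. \tag{1}$$

The noise is otherwise arbitrary. The residual and the cost of point $i$ at an estimate $w$ are

$$r_i(w)=X_iw-Y_i,\qquad Q_i(w)=\tfrac12 r_i(w)^2. \tag{2}$$

The master has no access to the data. In iteration $t$ it broadcasts an estimate $w^t$. Each worker then draws a fresh, independent, uniform index $i$ and returns $\nabla Q_i(w^t)$. We ask the worker to append one scalar, the cost $Q_i(w^t)$. This scalar can be computed from the gradient if the model has an intercept or the rows have a known common norm.

To measure running time, we take the data entries and the bound $\xi>0$ to be rationals whose numerators and denominators have magnitude at most $2^B$. We also take $w^*\in[-2^B,2^B]^d$. The master knows $\xi$ and $B$.

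Let $\mu=\max_i\|X_i\|^2$, let $\lambda$ be the smallest eigenvalue of $\frac1m\sum_iX_i^TX_i$, and let $\kappa=\mu/\lambda$ when $\lambda>0$. It is shown in [14] that stochastic gradient descent (SGD) with comparative gradient clipping (CGC) tolerates $f$ Byzantine workers if

$$f/n<1/(1+2\kappa). \tag{3}$$

Taking traces gives $\kappa\ge d$. So (3) requires more than $2d$ workers per fault on every data set, and many more on ill-conditioned ones.

### 1.1 Problem of Mobile Byzantine Failures

When the faulty set never changes, the master can escape (3) by following each worker over time [2, 16]. A rule such as CGC uses no identities. We ask what can be achieved efficiently when identities carry no information.

Our adversary has unlimited computing power. It knows the data, the master's state, the history and the current draws, and it replaces up to $f$ replies in each iteration. We distinguish two adversaries and attach an integer $k$ to each.

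- A **mobile** adversary selects the faulty workers of an iteration before they draw. It writes their replies after seeing all the draws. Here $k=f+1$.
- An **adaptive** adversary also selects the faulty workers after seeing the draws. Here $k=2f+1$.

Both include the adversary of [14]. Throughout, $f\ge1$ is known and $n>2f$. The latter is necessary, since otherwise half of the workers could simulate another data set.

### 1.2 Summary of Contribution

We show that, for constant $f$, an honest majority suffices for polynomial-time regression on every data set (Theorem 1). The table compares the guarantees, for $\gamma\in(0,1]$.

| | CGC [14] | This paper |
|---|---|---|
| Tolerated fraction $f/n$ | below $1/(1+2\kappa)$ | below $1/2$ |
| Faulty set | fixed | chosen anew after each draw |
| Data | rank $d$ | arbitrary |
| Limiting error bound, if $\lambda>0$ | at least $\sqrt\kappa\,\xi/\sqrt\lambda$ | $(2+\gamma)\,\xi/\sqrt\lambda$ |
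| Master's work per iteration | nearly linear in $nd$ | $(n+d)^{O(f\log(2f)/\gamma)}B^{O(1)}$ |

The algorithm never decides which replies are faulty. Consider $f=1$. Of any two reported residuals $r,r'$, at least one is genuine, so $w^*$ satisfies

$$r^2\,r'^2\le \xi^2\,(r^2+r'^2), \tag{4}$$

whatever the adversary sends. Conversely, suppose that some $w$ satisfies (4) for all pairs of genuine points. Averaging over independent pairs gives $A^2\le2\xi^2A$, where $A$ is the mean squared residual of $w$. Hence $A\le2\xi^2$. This deduction uses only the independence of the workers, and it remains valid in a semidefinite relaxation.

Two further results describe the cost.

- For fixed $n$ and $f$, reaching error $O(\xi/\sqrt\lambda)$ takes order $\kappa^k$ iterations, up to a factor $\log(d+1)$ (Theorems 2 and 3).
- A running time of $2^{\mathrm{poly}(f)}(dB)^{O(f^{1-\eta})}$ is impossible for any $\eta>0$, unless NP has randomized quasi-polynomial algorithms (Theorem 4).

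Our algorithm is therefore polynomial only for constant $f$, and it is not a practical replacement for CGC. Theorem 4 shows that a dependence of this kind cannot be avoided on arbitrary data.

### 1.3 Related Work

Karimireddy, He and Jaggi [16] prove an error floor for methods that ignore identities, over $T$ iterations with $f\ge4(1+\log T)$. Dorfman, Yehya and Levy [11] obtain convergence when identities change in a sublinear number of iterations. Coding schemes [7] tolerate changing faults by making several workers evaluate the same point. That is not possible when the workers sample independently, as they do here.

To our knowledge, all earlier polynomial-time regression algorithms that tolerate a constant fraction of corrupted covariates restrict the covariate distribution. They assume, for example, certifiable moment bounds [6, 17], subgaussianity [10], or Gaussianity [1]. The distribution-free algorithm of Chen, Koehler, Moitra and Yau [8] allows only responses to be corrupted, at random positions. For noiseless points in general position, subspace recovery [15] tolerates a fraction of about $1/d$.

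Multiplying equations to cancel structured errors is an idea of Arora and Ge [4], who learn parities from blocks of uniformly random examples with constrained label noise. Products of linear forms also underlie generalized PCA [22]. These are the closest precedents for (4). The new difficulties here are arbitrary and possibly degenerate data, corrupted covariates, adaptive deletion of genuine points, and real-valued noise on every point.

We also use moment relaxations [18], the ellipsoid method as a mistake-bounded learner [12, 19], and a reweighting lemma of Cohen et al. [9]. Our hardness proof adapts the reduction of Arora, Babai, Stern and Sweedyk [3]. Hardness under independent corruptions is essentially known [3, 13], and we include it for contrast.

## 2 Parallelized Regression With Product Tests

Fix an integer $p\ge1$, which controls the accuracy, and set

$$\tau=\Big(1+\frac1{2p}\Big)\xi,\qquad \Delta=2p(2f+1),\qquad N=\binom{d+\Delta}{\Delta}.$$

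Consider linear functionals $L$ on the real polynomials in $w$ of degree at most $\Delta$, with $L(1)=1$. We identify $L$ with the point of $\mathbb R^{N-1}$ that lists its values on the non-constant monomials. We call $L$ a *pseudo-expectation* if

$$L(s^2)\ge0\quad\text{whenever } \deg s\le\Delta/2. \tag{5}$$

The master runs the ellipsoid method in $\mathbb R^{N-1}$, starting from the ball of radius $R=N2^{(B+1)\Delta}$ about the origin. A *cut* is one step of that method, made with a linear inequality that the current center violates. Iteration $t$ has three steps.

**S1: Estimate.** While the center violates an inequality (5), the master cuts with that inequality. Let $L^t$ be the resulting center. The master broadcasts

$$w^t=\big(L^t(w_1),\dots,L^t(w_d)\big).$$

**S2: Reconstruction.** Worker $j$ replies with a cost $c_j$ and a gradient $g_j$. A reply that is missing, malformed, or longer than an honest reply can be is replaced by zeros. The master forms the polynomial

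$$a_j(w)=\left(\frac{\big(2c_j+\langle g_j,\,w-w^t\rangle\big)^2}{2c_j\,\tau^2}\right)^{p}\ \text{ if } c_j>0,\qquad a_j=0\ \text{ otherwise.} \tag{6}$$

**S3: Product test.** For every set $I$ of $f+1$ workers, let

$$h_I=\sum_{j\in I}\ \prod_{l\in I\setminus\{j\}}a_l\;-\;\prod_{j\in I}a_j. \tag{7}$$

The master checks that

$$L^t(s^2h_I)\ge0\quad\text{whenever }\deg s\le pf. \tag{8}$$

If one of these inequalities fails, the master cuts with it. Otherwise $L^t$ *passes*, and the center is unchanged.

Condition (5), and condition (8) for a given $I$, each say that a rational matrix of order at most $N$ is positive semidefinite. Gaussian elimination decides this in polynomial time, and returns a violating rational $s$ if there is one.

## 3 Fault-Tolerance Property

The results use the following notation.

- Let $\theta=(17f)^{1/(2p)}$. For $\gamma\in(0,1]$, the choice $p=\lceil\ln(17f)/\gamma\rceil$ gives $\theta\le1+\gamma$.
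- An estimate $w$ is *$\delta$-accurate* if fewer than $\delta m$ data points have $|r_i(w)|>\theta\xi$.
- Let $D=\binom{d+p}{p}$ and
$$q(\delta)=\frac14\left(1+\frac{12kD}{\delta n}\right)^{-k}.$$

**Theorem 1.** *Let $n>2f$. Consider any data set satisfying (1), and any mobile or adaptive adversary.*

*(a) The algorithm of Section 2 makes at most $M=B(d+1)^{O(fp)}$ cuts in total. Each iteration takes time $(n+d)^{O(fp)}B^{O(1)}$.*

*(b) For every $\delta\in(0,1]$, the expected number of iterations in which $w^t$ is not $\delta$-accurate is at most*

$$\frac{M}{q(\delta)}\le B\,(d+1)^{O(fp)}\left(1+\frac{f}{\delta n}\right)^{k}.$$

*(c) Let $\beta\in(0,1)$. Suppose that the master stops once a center has passed $T_0=\lceil q(\delta)^{-1}\ln((M+1)/\beta)\rceil$ consecutive iterations. Then it stops within $(M+1)T_0$ iterations, and its estimate is $\delta$-accurate with probability at least $1-\beta$.*

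*(d) If the master never stops, then $w^t$ is eventually constant, and its limit $w^\infty$ satisfies*

$$\mathsf{Prob}\Big(\max_i|X_iw^\infty-Y_i|\le\theta\,\xi\Big)=1.$$

None of these bounds involves $m$ or $\kappa$. No factor below $1$ could replace $\theta$, since the same row may occur with noise $+\xi$ and with noise $-\xi$.

**Corollary 1.** *If $\lambda>0$, then*

$$\mathsf{Prob}\left(\lim_{t\to\infty}\|w^t-w^*\|\le\frac{(1+\theta)\,\xi}{\sqrt\lambda}\right)=1.$$

*Every $\frac1{2\kappa}$-accurate estimate satisfies this error bound with an extra factor $\sqrt2$.*

*Proof.* Put $u=w-w^*$. If $|r_i(w)|\le\theta\xi$, then $|X_iu|\le(1+\theta)\xi$. If this fails for at most a fraction $\delta\ge0$ of the points, then

$$\lambda\|u\|^2\le\frac1m\sum_i(X_iu)^2\le(1+\theta)^2\xi^2+\delta\mu\|u\|^2.$$

Take $\delta=0$, using Theorem 1(d), and then $\delta=1/(2\kappa)$. ∎

Even without faults, no algorithm can guarantee an error below $\xi/\sqrt\lambda$. Indeed, for $d=1$ the data $X_i=\sqrt\lambda$, $Y_i=0$ are consistent with both $w^*=\pm\xi/\sqrt\lambda$.

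A master that stores the replies can avoid the factor $(d+1)^{O(fp)}$ in the number of iterations.

**Theorem 2.** *Let $n>2f$, $\lambda>0$, $\beta\in(0,1)$ and*

$$T\ge8\,(7\kappa)^k\,\ln\frac{(k+1)(d+1)^k}{\beta}.$$

*From $T$ iterations, in time polynomial in $T$, $B$ and $(n+d)^f$, the master can compute an estimate $\bar w$ such that, with probability at least $1-\beta$,*

$$\|\bar w-w^*\|\le\big(1+\sqrt{18k}\big)\,\xi/\sqrt\lambda .$$

### 3.1 Proof of Theorem 1

We use two more pieces of notation.

- For data point $i$, let $b_i=(r_i/\tau)^{2p}$. This is the square of a polynomial of degree at most $p$.
- "SOS" means a sum of squares of polynomials. Products of SOS polynomials are SOS. A pseudo-expectation is nonnegative on every SOS polynomial of degree at most $\Delta$.

The first lemma is the standard guarantee of the central-cut ellipsoid method.

**Lemma 1 (Ref. [12, Theorem 3.2.1]).** *Let $\mathcal K\subset\mathbb R^{N-1}$ be a compact convex set of volume at least $v\in(0,1)$, contained in the ball of radius $R\ge1$ about the origin. If every cut is valid for $\mathcal K$, then at most $O(N^2\log(2R)+N\log(1/v))$ cuts can be made. The centers have bit length polynomial in this bound. Each cut takes time polynomial in this bound and in the length of the inequality used.*

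The second lemma is a form of the reweighting lemma of [9]. We include a proof.

**Lemma 2.** *For any nonempty finite family $v_i\in\mathbb R^D$, $i\in S$, there are weights $\omega_i\ge0$, not all zero, such that*

$$\omega_iv_iv_i^T\preceq\frac{3D}{|S|}\sum_{l\in S}\omega_lv_lv_l^T\qquad\text{for all } i\in S.$$

*Proof.* Let $\alpha=3D/|S|$ and $\epsilon>0$. For given weights, write

$$G=\epsilon I+\sum_l\omega_lv_lv_l^T,\qquad \ell_i=\omega_iv_i^TG^{-1}v_i.$$

Start with all weights equal to $1$. While some $\ell_i$ exceeds $\alpha$, halve $\omega_i$. The process ends, because $\ell_i\le\omega_i\|v_i\|^2/\epsilon$.

The matrix $G$ only decreases, so every index that was ever halved ends with $\ell_i>\alpha/2$. Since $\sum_i\ell_i\le D$, at most $2|S|/3$ indices were halved. Thus some weight is still $1$. At the end $\ell_i\le\alpha$ for all $i$, which is equivalent to $\omega_iv_iv_i^T\preceq\alpha G$. Let $\epsilon\to0$ along a sequence on which the weights converge. ∎

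**Three properties of a pseudo-expectation $L$.**

First, let $\bar w=(L(w_1),\dots,L(w_d))$. The function $z^{2p}$ minus any of its tangent lines is a nonnegative univariate polynomial, and hence SOS. Take the tangent at $r_i(\bar w)/\tau$, substitute $z=r_i/\tau$, and apply $L$. This gives

$$L(b_i)\ge b_i(\bar w). \tag{9}$$

Second, let $A$ be SOS of degree at most $2p$, and let $c=L(A)\ge0$. For $2\le j\le2f+1$, the polynomial

$$(A^{j-1}-c^{j-1})(A-c)=(A-c)^2\sum_{l=0}^{j-2}A^l\,c^{\,j-2-l}$$

is SOS of degree at most $\Delta$. Applying $L$ gives

$$L(A^j)\ge L(A)\,L(A^{j-1}). \tag{10}$$

Third, suppose that $L$ satisfies all the tests (8) of some iteration. Take $k$ workers, and let $i_1,\dots,i_k$ be the indices they actually drew. Suppose that for at least $f+1$ of them, the polynomial (6) equals the polynomial $b_i$ of the drawn point. Then

$$L\Big(\prod_{j=1}^kb_{i_j}\Big)\le\sum_{j=1}^kL\Big(\prod_{l\ne j}b_{i_l}\Big). \tag{11}$$

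To see this, let $I$ consist of $f+1$ such workers. Let $s$ be the product of $(r_{i_l}/\tau)^p$ over the remaining $k-f-1\le f$ workers. The master may never have seen those points, but (8) covers every $s$ of degree at most $pf$. For this $s$, (8) is exactly (11) with the sum restricted to $j\in I$. The omitted terms are nonnegative.

The proof now has three steps.

1. Every cut is valid, so there are few cuts.
2. An inaccurate estimate causes a cut with probability at least $q(\delta)$.
3. These two facts imply the theorem.

**Step 1.** Suppose that an honest worker $j$ drew point $i$. Then $2c_j=r_i(w^t)^2$ and $g_j=r_i(w^t)X_i^T$, so

$$2c_j+\langle g_j,w-w^t\rangle=r_i(w^t)\,r_i(w).$$

Therefore

$$a_j=b_i\ \text{ if } r_i(w^t)\ne0,\qquad a_j=0\ \text{ otherwise.} \tag{12}$$

Let $\rho=\xi/(2pd\,2^B)\le1$ and $\mathcal C=w^*+[0,\rho]^d$. Every $w\in\mathcal C$ has $|r_i(w)|\le\tau$ for all $i$. By (12), each honest worker has $a_j\le1$ on $\mathcal C$.

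Every set $I$ of $f+1$ workers contains an honest worker $j$. All the $a_l$ are nonnegative, including those of faulty workers. Hence, on $\mathcal C$,

$$h_I\ \ge\ (1-a_j)\prod_{l\in I\setminus\{j\}}a_l\ \ge\ 0.$$

So the functional "evaluate at $w$" satisfies (5) and (8) for every $w\in\mathcal C$, whatever the adversary does.

Consider the $N$ points $w^*+(\rho/\Delta)z$, where $z\in\mathbb Z_{\ge0}^d$ and $\|z\|_1\le\Delta$. They lie in $\mathcal C$. Let $\mathcal K$ be the convex hull of their evaluation functionals. Then every cut is valid for $\mathcal K$, and $\mathcal K$ lies in the initial ball.

The volume of $\mathcal K$ is $|\det V|/(N-1)!$, where $V$ lists the values of all monomials of degree at most $\Delta$ at these points. The change of basis from $w^\alpha$ to $(w-w^*)^\alpha$ is unitriangular. Hence

$$|\det V|\ge(\rho/\Delta)^{\Delta N}\,\big|\det[z^\alpha]_{z,\alpha}\big|.$$

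The last determinant is an integer. It is nonzero, because the polynomials $\prod_l\binom{z_l}{\alpha_l}$ span the same space and have a unitriangular evaluation matrix. Thus

$$\operatorname{vol}\mathcal K\ge(\rho/\Delta)^{\Delta N}/(N-1)!.$$

Since $N\le(d+1)^\Delta$, Lemma 1 bounds the number of cuts by

$$M=O\big(N^2\Delta\,(B+\log(d\Delta))\big)\le B(d+1)^{O(fp)}.$$

An iteration involves $\binom n{f+1}$ tests and at most $M$ cuts. This proves (a).

**Step 2.** Condition on the history before the draws of iteration $t$. For a mobile adversary, condition also on its faulty set for this iteration. Write $L=L^t$, and suppose that

$$S=\{i:\ |r_i(w^t)|>\theta\xi\}$$

has at least $\delta m$ elements. We show that $L$ fails the test with probability at least $q(\delta)$.

By (9), every $i\in S$ satisfies

$$L(b_i)\ge\frac{17f}{(1+1/(2p))^{2p}}\ge\frac{17f}{e}\ge6f\ge2k. \tag{13}$$

Apply Lemma 2 to the coefficient vectors of the polynomials $(r_i/\tau)^p$, $i\in S$. Set $\omega_i=0$ outside $S$, and rescale so that $\frac1m\sum_i\omega_i=1$. These weights are used only in the analysis. Define

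$$A=\frac1m\sum_i\omega_ib_i,\qquad\Lambda=\frac{3D}{\delta}.$$

By (13) and Lemma 2,

$$L(A)\ge2k,\qquad \Lambda A-\omega_ib_i\ \text{ is SOS for every } i. \tag{14}$$

Choose $k$ disjoint groups of $n_0$ workers each. For an adaptive adversary, use any workers, with $n_0=\lfloor n/k\rfloor$. For a mobile adversary, use only honest workers, with $n_0=\lfloor(n-f)/k\rfloor$. In both cases $n_0\ge\max\{1,n/(4k)\}$. Moreover, any selection of one worker per group contains at least $f+1$ honest workers.

Let $i(j)$ be the index drawn by worker $j$. For the $l$-th group $\mathcal G_l$, put

$$A_l=\frac1{n_0}\sum_{j\in\mathcal G_l}\omega_{i(j)}b_{i(j)},\qquad W_l=\frac1{n_0}\sum_{j\in\mathcal G_l}\omega_{i(j)}.$$

The pairs $(A_l,W_l)$ are independent, with mean $(A,1)$. Define the nonnegative random variables

$$\Phi=L\Big(\prod_{l=1}^kA_l\Big),\qquad\Psi=\sum_{j=1}^kW_j\,L\Big(\prod_{l\ne j}A_l\Big).$$

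They depend only on the draws, and not on the adversary's replies.

*If $\Phi>\Psi$, then $L$ fails the test.* Expand $\Phi-\Psi$ over all selections of one worker per group. Each term is a nonnegative weight times the left side of (11) minus its right side. So some selection of positive weight violates (11). All its draws lie in $S$ and thus have nonzero residual at $w^t$. By (12), its honest members have $a_j=b_{i(j)}$, and there are at least $f+1$ of them. If $L$ had passed, (11) would hold for this selection.

*First moments.* Independence gives $\mathbb E\Phi=L(A^k)$ and $\mathbb E\Psi=kL(A^{k-1})$. By (10) and (14), $L(A^k)>0$ and $\mathbb E\Psi\le\frac12L(A^k)$. Therefore

$$\mathbb E\big(\Phi\,\mathbf 1\{\Phi>\Psi\}\big)\ge\mathbb E(\Phi-\Psi)\ge\tfrac12L(A^k). \tag{15}$$

*Second moment.* Let $F$ be a fixed SOS polynomial of degree at most $2p(k-1)$. By (14),

$$0\le L(\omega_ib_iF)\le\Lambda\,L(AF)\quad\text{for all } i.$$

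The mean of $L(\omega_ib_iF)$ over $i$ is $L(AF)$, so its variance is at most $\Lambda L(AF)^2$. Averaging $n_0$ independent copies gives

$$\mathbb E\,L(A_lF)^2\le\Big(1+\frac\Lambda{n_0}\Big)L(AF)^2.$$

Apply this for $l=1,\dots,k$ in turn. At stage $l$, condition on the later groups and take $F=A^{l-1}A_{l+1}\cdots A_k$. The result is

$$\mathbb E\,\Phi^2\le\Big(1+\frac\Lambda{n_0}\Big)^kL(A^k)^2. \tag{16}$$

By the Cauchy-Schwarz inequality, (15) and (16) imply

$$\mathsf{Prob}(\Phi>\Psi)\ge\frac14\Big(1+\frac\Lambda{n_0}\Big)^{-k}\ge q(\delta).$$

**Step 3.** Whether $w^t$ is $\delta$-accurate is determined before the draws of iteration $t$. By Step 2, the expected number of cuts is at least $q(\delta)$ times the expected number of inaccurate iterations. By Step 1, it is at most $M$. Since $k\le3f$, we also have

$$1/q(\delta)\le4(36D)^k\big(1+f/(\delta n)\big)^k.$$

This proves (b).

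At most $M+1$ centers are ever tested. Under the stopping rule, each is tested for at most $T_0$ iterations. A center whose estimate is not $\delta$-accurate passes $T_0$ consecutive iterations with conditional probability at most $(1-q(\delta))^{T_0}\le\beta/(M+1)$. A union bound proves (c).

Finally, $w^t$ changes only after a cut, so it is eventually constant. By (b) with $\delta=1/m$, almost surely only finitely many iterations have a point with $|r_i(w^t)|>\theta\xi$. This proves (d). ∎

### 3.2 Proof of Theorem 2

We use the matrix Chernoff bound [21] in the following form. Take $T$ independent positive semidefinite matrices of order $D'$, each with mean $I$ and norm at most $H$. The probability that their average has an eigenvalue below $1/2$ is at most $D'e^{-T/(8H)}$. The same bound holds for an eigenvalue above $2$.

Let $p=1$, so that $\tau=3\xi/2$. In all $T$ iterations the master broadcasts the point $(z,z^2,\dots,z^d)$, where $z=2^{2B+1}$. By Cauchy's bound on the roots of a polynomial, no residual $r_i$ vanishes there unless it vanishes identically. So (12) gives $a_j=b_i$ for every honest worker.

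The master then runs the ellipsoid method until it finds a pseudo-expectation $L$ that satisfies the tests of all $T$ iterations. By Step 1, this takes at most $M$ cuts. It outputs $\bar w=(L(w_1),\dots,L(w_d))$.

In each iteration, consider the first $k$ workers if the adversary is adaptive, and the first $k$ honest workers if it is mobile. Their draws are independent and uniform, within and across iterations, and they satisfy (11). Put $P_i=1+b_i$. Expanding the products, and using (11) on the single term that contains all $k$ factors $b_{i_j}$, gives

$$L\Big(\prod_{j=1}^kP_{i_j}\Big)\le2\sum_{j=1}^kL\Big(\prod_{l\ne j}P_{i_l}\Big). \tag{17}$$

The polynomial $P_i$ is the value at $(u_0,u)=(1,w-w^*)$ of the quadratic form

$$G_i(u_0,u)=u_0^2+\tau^{-2}(X_iu-\xi_iu_0)^2.$$

Let $P$ and $G$ be the averages of $P_i$ and $G_i$ over the data. The form $G$ is positive definite, and

$$(X_iu)^2\le\frac\kappa m\sum_l(X_lu)^2\le2\kappa\tau^2\,G(u_0,u).$$

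Hence $G_i\le3u_0^2+4\kappa G\le7\kappa G$.

Identify forms with matrices. The matrix $G_{i_1}\otimes\cdots\otimes G_{i_k}$ has mean $G^{\otimes k}$ and is at most $(7\kappa)^kG^{\otimes k}$. After normalizing by the mean, apply the lower Chernoff bound to it. Likewise, apply the upper bound to each of the $k$ products that omit one factor. With probability at least $1-\beta$, the average over the iterations of the full product is at least $\frac12G^{\otimes k}$, and each of the other averages is at most $2G^{\otimes(k-1)}$.

A positive semidefinite difference of such matrices corresponds to an SOS difference of polynomials. Averaging (17) therefore yields

$$\tfrac12L(P^k)\le4k\,L(P^{k-1}).$$

Since $L(P^{k-1})\ge1$, (10) gives $L(P)\le8k$. By (9),

$$\frac1m\sum_ir_i(\bar w)^2\le8k\tau^2=18k\,\xi^2.$$

The triangle inequality and (1) now give $\sqrt\lambda\,\|\bar w-w^*\|\le(\sqrt{18k}+1)\xi$. ∎

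## 4 Limits of Fault-Tolerance

Both lower bounds below hold even if the workers send their data points in full. The first concerns the number of iterations. Let $e_1,\dots,e_d$ be the standard basis vectors.

**Theorem 3.** *Let $K\ge\max\{d,2\}$ be an integer and let $\Gamma>0$. There are two noiseless data sets with $\kappa=K$ and $w^*=\pm\Gamma e_1$, and an adversary of the given type, with the following property. Any algorithm that uses*

$$T\le\frac{K^k}{3\binom nk}$$

*iterations outputs, on one of the two data sets and with probability at least $1/3$, an estimate with $|w_1-w_1^*|\ge\Gamma$. Such an estimate has residual of magnitude at least $\Gamma$ on a fraction $1/K$ of the points.*

For fixed $n$ and $f$, this matches Theorem 2 up to a factor $\log(d+1)$. In general the threshold on $T$ is at least $\frac13(kK/(en))^k$. Taking $K=\lfloor1/\delta\rfloor$ shows that the exponent $k$ of $f/(\delta n)$ in Theorem 1 is optimal.

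The bound also explains condition (3). When faults move, a fraction $f/n$ of order $1/\kappa$ is the point beyond which the number of iterations must grow exponentially in $f$.

The second lower bound concerns time. Define the *basic task* as follows. The data are noiseless, with $B$-bit integer entries and $w^*\in\{0,1\}^d$. With probability at least $2/3$, the master must output $w$ such that $|r_i(w)|\le1/(8d^2)$ for at least nine tenths of the points. For $n=2f+1$, Theorem 1 with $p=1$ and a small enough $\xi$ solves this task in time $2^{O(f\log(2f))}(dB)^{O(f)}$.

**Theorem 4.** *(a) Let $c\ge1$ and $\eta\in(0,1)$ be constants. Suppose that an algorithm solves the basic task against mobile adversaries, for all $f$ and $n=2f+1$, in time $2^{f^c}(dB)^{cf^{1-\eta}}$. Then 3SAT has a randomized quasi-polynomial-time algorithm.*

*(b) Suppose instead that each reply is handed to the adversary independently with a fixed probability $\epsilon>0$. If the basic task can then be solved in time polynomial in $d$ and $B$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

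### 4.1 Proof of Theorem 3

Let each of $e_1^T,\dots,e_d^T$ make up a fraction $1/K$ of the rows, and let the remaining rows be zero. Then $\mu=1$ and $\lambda=1/K$. Call the points with row $e_1^T$ *special*. Their label is $\Gamma$ in one data set and $-\Gamma$ in the other. All other labels are zero.

*Adaptive adversary.* Suppose that $j\le2f$ workers draw special points. The adversary arranges that the first $\lfloor j/2\rfloor$ of them report the label $\Gamma$ and the rest report $-\Gamma$. This takes at most $f$ corruptions, and the replies are the same for both data sets.

*Mobile adversary.* The faulty set is a uniformly random set of $f$ workers. Suppose that $j\le f$ honest workers draw special points. Then $j$ randomly chosen faulty workers report a special point with the opposite label. The other faulty workers report independent uniform non-special points.

Given $j$, the master sees $j$ special points of each sign and $n-2j$ independent non-special points, in uniformly random order. Neither this law nor the law of $j$ depends on the data set.

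In both cases, the two executions can be coupled to agree until some iteration has $j\ge k$. An iteration has $j\ge k$ with probability at most $\binom nkK^{-k}$. So the two outputs coincide with probability at least $2/3$. A common output has $|w_1-w_1^*|\ge\Gamma$ for at least one of the two data sets, and the claim follows. ∎

### 4.2 Proof of Theorem 4

We use the hardness of Label Cover, which follows from the PCP theorem [5] and parallel repetition [20]. For any integer $\ell\ge1$, a 3SAT formula of size $\sigma$ can be converted in time $\sigma^{O(\ell)}$ into the following objects:

- a left-regular bipartite graph with sides $U$ and $V$;
- label sets $\Sigma_U$ and $\Sigma_V$;
- a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$.

A labeling satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $2^{-\ell}$ of the edges. We take $\ell\ge5$.

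**A random equation.** Introduce $d=|U||\Sigma_U|+|V||\Sigma_V|$ variables $w_{u,a}$ and $w_{v,b}$. Following [3], the *hard* equations are

$$\sum_bw_{v,b}=1\ \text{ for each } v,\qquad w_{v,b}=\sum_{a:\,\pi_{uv}(a)=b}w_{u,a}\ \text{ for each edge } uv \text{ and each } b.$$

The *soft* equations are $w_{u,a}=0$ for $u\in U$ and $a\in\Sigma_U$.

Let $\pi_0$ be the power of two with $2\le\pi_02^\ell|U|<4$. Nominate every hard equation, and nominate each soft equation independently with probability $\pi_0$. Keep each nominated equation with probability $1/2$, and add up the kept equations. The result is a random equation with integer coefficients of $B=O(\ell\log\sigma)$ bits. Let $\zeta=1/(8d^2)$.

**Unsatisfiable formulas.** We claim that every $w$ violates the random equation by more than $\zeta$ with probability at least $0.4$.

Call a hard or soft equation *broken* if $w$ violates it by more than $2\zeta$. Suppose that a broken equation is nominated, and fix all coins except the one that decides whether it is kept. At least one of the two outcomes gives a violation above $\zeta$. So it suffices to show that some broken equation is nominated with probability at least $0.8$.

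This is immediate if a hard equation is broken. Otherwise, each $v$ has a label $b(v)$ with $w_{v,b(v)}\ge3/(4d)$. Each edge $uv$ then has a label $a$ with $\pi_{uv}(a)=b(v)$ and

$$w_{u,a}\ge\frac1d\Big(\frac3{4d}-2\zeta\Big)\ge\frac1{2d^2}>2\zeta.$$

Let $N_u\ge1$ be the number of broken soft equations at $u$. Give each $v$ the label $b(v)$, and give each $u$ a uniformly random one of its $N_u$ broken labels. The expected fraction of satisfied edges is at least

$$\frac1{|U|}\sum_u\frac1{N_u}\ge\frac{|U|}{\sum_uN_u}.$$

Hence $\sum_uN_u\ge2^\ell|U|$. Some broken equation is therefore nominated with probability at least $1-e^{-2}>0.8$.

**Satisfiable formulas.** Let $w^*$ be the indicator vector of a labeling that satisfies every edge. It satisfies all hard equations and all but $|U|$ soft equations. So it violates the random equation with some probability $\epsilon_0\le|U|\pi_0/2\le2^{1-\ell}$.

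Define a noiseless data set with one point for each outcome of the fair coins on which $w^*$ satisfies the random equation. A worker that answers according to a fresh random equation behaves like an honest worker for this data set with probability $1-\epsilon_0$. Otherwise it behaves like a faulty worker. The choice between the two can be made before the worker draws.

**The reduction.** Simulate the algorithm up to its time bound, giving every worker a fresh random equation in every iteration. Reject if there is no output. Otherwise, estimate by sampling how often the output violates a random equation by more than $\zeta$. Accept if the estimate is below $0.3$.

For an unsatisfiable formula, the true frequency is always at least $0.4$. For a satisfiable formula, it is at most $0.1+\epsilon_0<0.2$ whenever the algorithm succeeds. Choosing a constant $\ell$ with $2^{1-\ell}\le\epsilon$ proves (b).

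For (a), let $\mathcal T$ be the time bound, which also bounds the number of iterations. The simulation agrees with an execution against a legal mobile adversary unless some iteration has more than $f$ faulty workers. This has probability at most

$$\mathcal T\,2^{2f+1}\epsilon_0^{\,f+1}\le\mathcal T\,2^{-(\ell-3)(f+1)}. \tag{18}$$

Since $dB\le\sigma^{O(\ell)}$, there is a constant $C$ such that

$$\log_2\mathcal T\le f^c+Cf^{1-\eta}\,\ell\log\sigma.$$

Take $f=\lceil(4C\log\sigma)^{1/\eta}\rceil$ and $\ell=\lceil f^c\rceil$. Then $\log_2\mathcal T\le\ell+f\ell/4$, so (18) tends to zero as $\sigma$ grows. Both $f$ and $\ell$ are polylogarithmic in $\sigma$, so the reduction runs in quasi-polynomial time. A constant number of repetitions gives bounded error. ∎

## 5 Summary

For a constant number of faults per iteration, an honest majority is enough to solve linear regression with bounded noise in polynomial time. This holds on every data set, with residuals within any constant factor $1+\gamma$ of the noise level, even if the adversary chooses new workers after seeing each set of draws. The method turns all replies, including the faulty ones, into valid constraints on $w^*$. The independence of the workers then takes the place of the moment assumptions used in robust regression. The exponent $k$ in the number of iterations is optimal. Under a standard complexity assumption, the exponent of the dimension in the running time cannot be reduced to $f^{1-\eta}$ for any $\eta>0$.
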